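# The worst-case error of radial variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial variational inference whitens a target $\pi$ by an affine map and then fits the best radially symmetric distribution in KL divergence. We ask how large the remaining divergence can be when $\pi$ is log-concave. In all sufficiently large dimensions $d$, the worst case under the best whitening is exactly $\log(e^d/\omega_d)$, where $\omega_d$ is the volume of the unit ball. Only affine images of products of exponential laws attain it. For symmetric targets the value is $\log(2^d/\omega_d)$, attained only by uniform laws on parallelotopes. These statements extend Ball's volume ratio theorems from convex bodies to measures. They rest on a comparison in convex order, which also shows that every isotropic log-concave vector of large dimension dominates the uniform law on the unit ball. In every dimension, we further show that learning the radial profile gains at most $\frac12\log(d+1)$ over the uniform profile. The whitening matters much more: with the Laplace approximation or Gaussian variational inference, the worst-case error is infinite.

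## 1 Introduction

Variational inference (VI) replaces a target $\pi$ on $\mathbb R^d$ by the minimizer of $\mathrm{KL}(\mu\,\|\,\pi)$ over a tractable family. Elliptical families are a common choice (Domke and Sheldon, 2018; Margossian and Saul, 2025). Ghafourpour, Chewi, Figalli and Pooladian (2026) proposed to learn their radial profile nonparametrically. They first whiten $\pi$ using the Laplace approximation or Gaussian VI. Their algorithm `radVI` then optimizes over all radial distributions. Their guarantees bound the distance from the iterates to the best radial distribution. This leaves a second question:

*How far can the best whitened radial approximation be from a log-concave target, and which targets are the worst?*

For Gaussian VI the worst case is infinite, since every Gaussian has infinite divergence from a compactly supported target. A free profile changes this. If $\pi$ is uniform on a convex body $K$, the best approximation is uniform on the largest ellipsoid $E\subset K$, the John ellipsoid, and the error is $\log(|K|/|E|)$. Ball (1989, 1991) proved that this volume ratio is largest for simplices, and for cubes among symmetric bodies. Barthe (1998) settled the equality cases. Our question is the counterpart of Ball's for measures.

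The closest earlier result is due to Alonso-Gutiérrez, González Merino, Jiménez and Villa (2018), who maximize the integral of a pointwise minorant $t\mathbf 1_E\le\pi$. Ivanov and Naszódi (2022) treat other pointwise minorants. Evaluating the extremal function in Theorem 1.2 of the former paper bounds our error by

$$\log\frac{e^d}{\omega_d}+\frac12\log(d+1)+\frac d2\log\Bigl(1+\frac1d\Bigr).\tag{1}$$

For symmetric targets it gives $\log(2^d/\omega_d)+\log(d!\,e^d/d^d)$. Both values are sharp for the pointwise problem. We will see that both exceed the true worst case by $\frac12\log d+O(1)$.

To reach the exact value, we replace pointwise comparison by the convex order. Bizeul and Klartag (2025) compare isotropic log-concave vectors with Gaussians on gauge functions, up to logarithmic factors. No Gaussian lower bound can hold for all convex functions, as noted by Brazitikos (2026), who constructs a regular minorant that depends on the vector. Our minorant is the same for all vectors and has the optimal size.

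### 1.1 Contributions

In Section 3, we determine the worst-case error and all targets that attain it, for $d$ larger than a universal constant $d_0$ (Theorem 3.1). The main tool is Theorem 3.4, which deduces domination of the uniform ball from one-dimensional marginals. It also yields a sharp volume ratio theorem for random vectors that need not be log-concave (Corollary 3.5). Some restriction on $d$ is necessary, because the symmetric bound is false in the plane.

In Section 4, we separate the two stages of the method. Theorem 4.1 gives, in every dimension, the largest possible gain from optimizing the profile over keeping it uniform. Theorem 4.3 compares four whitening rules and identifies a convex program with the optimal worst case.

### Notation

We write $B$ for the closed unit ball, $\omega_d$ for its volume, and $|\cdot|$ for both Euclidean norm and volume. The vectors $U$, $\theta$ and $G$ are uniform on $B$, uniform on $S^{d-1}$ and standard Gaussian, respectively. The gauge of a convex set $K\ni0$ is $\|x\|_K=\inf\{t>0:x\in tK\}$. We write $X\preceq_{\rm cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. Inside $\mathrm{KL}$, a random vector stands for its law. The constants $c$, $C$ and those implied by $\lesssim$ and $O(\cdot)$ are universal.

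## 2 Background

### 2.1 Primer on entropy and log-concavity

A log-concave law has a density $e^{-V}$, with $V:\mathbb R^d\to(-\infty,\infty]$ convex and lower semicontinuous. We include the normalizing constant in $V$. Such a $V$ is finite near the mean and grows at least linearly. Writing $h$ for differential entropy, we have $\mathrm{KL}(X\|\pi)=\mathbb EV(X)-h(X)$ whenever the divergence is finite. Nonnegativity of the divergence is the Gibbs inequality

$$h(X)\le\mathbb EW(X)+\log\int e^{-W}.\tag{2}$$

Marginals of log-concave laws are log-concave, and so are their survival functions. A centered log-concave real variable $\xi$ of variance one has density at most $1$ and satisfies

$$\mathbb P(\xi>0)\ge1/e,\qquad\mathbb E\xi^4\le C_4\tag{3}$$

for a universal $C_4\ge1$ (Lovász and Vempala, 2007). It also satisfies $h(\xi)\ge1$ (Melbourne, Nayar and Roberto, 2023).

### 2.2 Decompositions of the identity

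**Theorem 2.1** (John, 1948). *Let $S\subset\mathbb R^d$ be compact and span $\mathbb R^d$. There is an origin-centered ellipsoid of least volume containing $S$. If it is $B$, then $\sum_i c_iu_iu_i^\top=I$ for finitely many unit vectors $u_i\in S$ and weights $c_i>0$.*

For such a decomposition, $\sum_ic_i=d$. The geometric Brascamp–Lieb inequality (Ball, 1989) states that $\int\prod_ip_i(\langle x,u_i\rangle)^{c_i}\,\mathrm dx\le1$ for all probability densities $p_i$ on $\mathbb R$. Taking the marginal densities of a log-concave vector $Y$ and applying (2) gives its entropic form (Carlen and Cordero-Erausquin, 2009):

$$h(Y)\le\sum_ic_i\,h(\langle Y,u_i\rangle).\tag{4}$$

## 3 Setup and theoretical results

A *whitening* is a pair $(m,A)$ with $m\in\mathbb R^d$ and $A$ invertible. Define

$$\mathsf{err}(\pi;m,A)=\inf_{X\text{ radial}}\mathrm{KL}(m+AX\,\|\,\pi),\qquad\mathsf{err}(\pi)=\inf_{m,A}\mathsf{err}(\pi;m,A).$$

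The first quantity is the error that remains when the whitened radial problem is solved exactly. The second is the error of the whole elliptical family. We also consider the error of uniform laws on ellipsoids,

$$\mathsf{unif}(\pi)=\inf_{m,A}\mathrm{KL}(m+AU\,\|\,\pi).$$

Both $\mathsf{err}(\pi)$ and $\mathsf{unif}(\pi)$ are affine invariants. As in Ghafourpour et al. (2026), a target is *well-conditioned* if $\ell I\preceq\nabla^2V\preceq LI$ for some $0<\ell\le L<\infty$.

### 3.1 The exact worst case

**Theorem 3.1** (Worst-case error). *There is a universal $d_0$ such that the following holds for $d\ge d_0$ and every log-concave $\pi$ on $\mathbb R^d$.*

*(i) We have*
$$\mathsf{err}(\pi)\le\mathsf{unif}(\pi)\le\log\frac{e^d}{\omega_d}.$$
*Moreover, $\mathsf{err}(\pi)$ equals this bound if and only if $\pi$ is an invertible affine image of a product of $d$ one-sided exponential laws.*

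*(ii) If $\pi$ is centrally symmetric, then*
$$\mathsf{err}(\pi)\le\mathsf{unif}(\pi)\le\log\frac{2^d}{\omega_d}.$$
*Moreover, $\mathsf{err}(\pi)$ equals this bound if and only if $\pi$ is uniform on a parallelotope.*

The two extremal targets have these errors in every dimension. Together with (1) for $d<d_0$, this shows that the worst case over all log-concave targets is $\log(e^d/\omega_d)+O(1)$ for all $d$. Proofs for this subsection are in Appendix B.

*Remark 3.2.* Part (ii), applied to uniform laws, is Ball's theorem for symmetric bodies. Part (i) contains his theorem for general bodies $K\subset\mathbb R^{d-1}$. To see this, take $\pi\propto e^{-x_d}$ on the cone over $K\times\{1\}$. Every ellipsoid in this cone lies in the cone over an ellipsoid contained in $K$. By Lemma B.1 and linear changes of variables preserving $x_d$, we get $\mathsf{err}(\pi)=\log(|K|/|E|)$ plus a constant depending only on $d$, where $E$ is the John ellipsoid of $K$. When $K$ is a simplex, $\pi$ is a linear image of a product of exponentials.

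The extremal targets are not smooth, but smoothness alone does not improve the bounds. We record this along with the planar counterexample.

**Proposition 3.3.** *(a) For $d\ge d_0$, both bounds in Theorem 3.1 remain the suprema of $\mathsf{err}(\pi)$ when $\pi$ is required to be well-conditioned.*

*(b) For $d=2$, the symmetric target $\pi(x)=\frac14e^{-|x_2|}\mathbf 1_{\{|x_1|\le1\}}$ has $\mathsf{err}(\pi)>\log(4/\omega_2)$.*

### 3.2 Ellipsoids in convex order

If $Y\sim\pi$ and $X\preceq_{\rm cx}Y$, then testing with $V$ gives $\mathrm{KL}(X\|\pi)\le h(Y)-h(X)$. We therefore look for a large ellipsoid below $Y$ in convex order. The next theorem finds one using only marginals.

**Theorem 3.4** (Domination of the ball). *Let $d\ge d_0$, and let $Y$ be a centered log-concave vector in $\mathbb R^d$ such that*

$$\mathbb E(\langle Y,u\rangle-t)_+\ge\frac{(1-t)^2}8\qquad\text{for all }u\in S^{d-1},\ t\in[0,1].\tag{M}$$

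*Then every lower semicontinuous convex $f:\mathbb R^d\to(-\infty,\infty]$ that is finite near the origin satisfies*

$$\mathbb Ef(U)\le\tfrac12f(0)+\tfrac12\mathbb Ef(Y).\tag{5}$$

*In particular, $U\preceq_{\rm cx}Y$. Condition (M) holds in each of the following cases:*

*(a) $h(\langle Y,u\rangle)\ge1$ for all unit $u$;*

*(b) $Y$ is symmetric and $h(\langle Y,u\rangle)\ge\log2$ for all unit $u$;*

*(c) $Y$ is isotropic, that is, $\operatorname{Cov}(Y)=I$.*

The radius in (c) is optimal, since a vector of independent centered unit exponentials is supported in $[-1,\infty)^d$. The proof, given in Appendix A, compares the masses that $U$ and $Y$ put outside each sublevel set of $f$. The factor $\frac12$ in (5) is what identifies the equality cases of Theorem 3.1.

**Corollary 3.5** (Volume ratio for random vectors). *Let $d\ge d_0$, and let $Y$ be any random vector in $\mathbb R^d$ with finite mean and finite entropy. There is an ellipsoid $E$ with*

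$$\mathsf{Unif}(E)\preceq_{\rm cx}Y,\qquad|E|\ge\omega_d\,e^{-d}\,e^{h(Y)}.$$

*If $Y$ is symmetric, then $e^{-d}$ can be replaced by $2^{-d}$. Both constants are optimal.*

## 4 Whiten then reshape

Theorem 3.1 reaches the optimal worst case without changing the profile. We now ask what each stage contributes. Proofs are in Appendix C.

### 4.1 The value of the profile

Let
$$\Delta_d=\log\frac{d!\,e^d}{(d+1)^d}.$$
The bound $n!\le e\sqrt n\,(n/e)^n$ with $n=d+1$ gives $\Delta_d\le\frac12\log(d+1)$.

**Theorem 4.1** (Gain from the profile). *For every $d\ge1$, every log-concave $\pi$ and every whitening $(m,A)$,*

$$\inf_{a>0}\mathrm{KL}(m+aAU\,\|\,\pi)\le\mathsf{err}(\pi;m,A)+\Delta_d.$$

*Hence $\mathsf{unif}(\pi)\le\mathsf{err}(\pi)+\Delta_d$. Equality holds here for $\pi\propto e^{-|x|}$.*

No other fixed profile does much better.

**Proposition 4.2.** *Let $d\ge3$ and let $X$ be radial. For $\pi$ equal to the law of $U$ or of $G$, we have $\mathsf{err}(\pi)=0$. For at least one of these two targets,*

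$$\inf_{m,A}\mathrm{KL}(m+AX\,\|\,\pi)\ge\tfrac12\log d-\log\log d-C.$$

Theorem 4.1 does not cover heavy-tailed targets such as the Student-$t$ examples of Ghafourpour et al. (2026).

### 4.2 The choice of whitening

These results suggest fitting a uniform ellipsoid in the first stage:

$$(m,A)\in\operatorname*{arg\,min}_{m\in\mathbb R^d,\ A\succ0}\ \bigl\{\mathbb EV(m+AU)-\log\det A\bigr\}.\tag{6}$$

Like other location–scale objectives for log-concave targets, this one is convex (see Domke, 2020). It is also lower semicontinuous and coercive, so a minimizer exists. By Theorem 4.1, solving (6) and then the radial problem gives an error within $\Delta_d$ of the best elliptical approximation, for each target.

**Theorem 4.3** (Comparison of whitenings). *Let $d\ge d_0$. For each rule below, the supremum of $\mathsf{err}(\pi;m,A)$ over the log-concave targets on which the rule is defined is as follows.*

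| Rule for $(m,A)$ | Worst-case error |
|---|---|
| Laplace approximation | $+\infty$ |
| Gaussian VI | $+\infty$ |
| Exact mean and square root of the covariance | $\frac d2\log d+O(\log d)$ |
| Program (6) | $\log(e^d/\omega_d)=\frac d2\log d-(0.418\ldots)\,d+O(\log d)$ |

*No rule improves on the last row. The first two rows hold for every $d\ge2$, even over well-conditioned targets.*

## 5 Conclusion

In high dimension, the worst log-concave targets for whitened radial VI are products of exponentials, and uniform ellipsoids achieve the optimal guarantee. Our results concern exact minimizers and do not address the cost of computing them. The constant $d_0$ given by our proof is very large, and we have not computed it. The inequality in Theorem 3.1(i) also holds for $d=1$ (see Appendix A.1). We conjecture that it holds for $2\le d<d_0$, but we have not proved this.

## A Proof of Theorem 3.4

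### A.1 One-dimensional estimates

We first verify (M). Let $\xi=\langle Y,u\rangle$, $J=\mathbb E(\xi-t)_+$ and $|t|<1$.

In case (a), apply (2) with $W(x)=\frac2{1-t}(x-t)_++\frac2{1+t}(t-x)_+$. Here $\int e^{-W}=1$ and $\mathbb E(t-\xi)_+=t+J$. Thus

$$1\le\frac{4J}{1-t^2}+\frac{2t}{1+t},\qquad\text{that is,}\qquad J\ge\frac{(1-t)^2}4.$$

When $d=1$, the last expression equals $\mathbb E(U-t)_+$. Hence $U\preceq_{\rm cx}\xi$, and scaling to $h(\xi)=1$ gives the inequality of Theorem 3.1(i) on the line.

In case (b), take $t\ge0$ and $W(x)=\frac2{1-t}(|x|-t)_+$, so that $\int e^{-W}=1+t$. Then
$$\frac{4J}{1-t}\ge-\log\frac{1+t}2\ge\frac{1-t}2,$$
which is (M). Case (c) reduces to (a) by the entropy bound in Section 2.1.

**Lemma A.1.** *Under (M), we have $\operatorname{Cov}(Y)\succeq I/16$, and $\mathbb P(\langle Y,u\rangle>s)\ge e^{-3}(1-s)$ for all unit $u$ and $s\in[0,1)$.*

*Proof.* Taking $t=0$ in (M) gives $\mathbb E|\xi|\ge1/4$, which proves the first claim.

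The function $S(t)=\mathbb P(\xi>t)$ is log-concave, nonincreasing, and positive for $t<1$. So there is $\beta\ge0$ with $S(t)\le S(s)e^{-\beta(t-s)}$ for all $t$. If $\beta\le2$, then $1/e\le S(0)\le e^2S(s)$. If $\beta>2$, apply (M) at $t=1-2/\beta$:

$$\frac1{2\beta^2}\le\int_t^\infty S\le\frac{S(s)}\beta\,e^{2-\beta(1-s)}.$$

Since $e^x\ge ex$, this gives $S(s)\ge(1-s)/(2e)$. ∎

### A.2 Convex sets of large probability

Put $\eta=1/(8C_4)$. The next lemma is a weak variant of the gauge comparison of Bizeul and Klartag (2025), suited to sets that contain most of the mass. Its proof uses a single Gaussian tilt of the kind that appears in stochastic localization (Eldan, 2013).

**Lemma A.2.** *Let $d\ge2$, and let $Y$ be centered and log-concave with covariance $\Sigma\succeq I/16$. If $K$ is closed and convex and $\mathbb P(Y\notin K)\le\eta$, then $K\supset B/40$ and $\mathbb E\|\theta\|_K\lesssim1/\sqrt{\log d}$.*

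*Proof.* Let $Z=\Sigma^{-1/2}Y$ and $K'=\Sigma^{-1/2}K$. By (3) and the density bound,
$$\mathbb P(\langle Z,u\rangle>1/10)\ge1/e-1/10>\eta$$
for every unit $u$. Separation then gives $K'\supset B/10$. Hence $K\supset B/40$ and $\|\cdot\|_{K'}\le10|\cdot|$.

Let $\Omega=\{Z\in K',\ |Z|^2\le d/\eta\}$ and $Q=Z\mathbf 1_\Omega$. Then $Q\in K'$ always, and $|\mathbb EQ|\le1$. Markov's inequality gives $\mathbb P(\Omega^c)\le2\eta$, so by Cauchy–Schwarz,

$$H:=\mathbb EQQ^\top\succeq\bigl(1-\sqrt{2\eta C_4}\bigr)I=I/2.$$

Set $\tau^2=\eta\log d/(4d)$. For $g\in\mathbb R^d$, define $b(g)$ and $R(g)$ by

$$b(g)=\mathbb E\bigl[Q\,e^{\tau\langle g,Q\rangle-\tau^2|Q|^2/2}\bigr]=\mathbb EQ+\tau Hg+R(g).$$

The gauge is sublinear and $\|Q\|_{K'}\le1$. The exponential weight has mean one when $g$ is an independent standard Gaussian. Therefore $\mathbb E\|b(G)\|_{K'}\le1$.

To bound $R$, let $(Z',Q')$ be an independent copy of $(Z,Q)$, and put $s=\langle Q,Q'\rangle$. Integrating over $G$ first, and using $\tau^2|s|\le\frac14\log d$, we obtain

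$$\mathbb E|R(G)|^2=\mathbb E\bigl[s\,(e^{\tau^2s}-1-\tau^2s)\bigr]\le\tau^4d^{1/4}\,\mathbb E|\langle Z,Z'\rangle|^3.$$

By (3), $\mathbb E\langle Z,Z'\rangle^4\le C_4\mathbb E|Z|^4\le C_4^2d^2$. Hence $\mathbb E|R(G)|^2\lesssim d^{-1/4}\log^2d\lesssim1$, and

$$\tau\,\mathbb E\|\Sigma^{1/2}HG\|_K=\tau\,\mathbb E\|HG\|_{K'}\le1+10\,|\mathbb EQ|+10\,\mathbb E|R(G)|\lesssim1.$$

The covariance of $\Sigma^{1/2}HG$ is at least $I/64$. This vector is thus distributed as $G/8$ plus an independent centered Gaussian, and Jensen's inequality gives $\mathbb E\|G\|_K\lesssim1/\tau$. Dividing by $\mathbb E|G|\asymp\sqrt d$ finishes the proof. ∎

### A.3 Comparison of sublevel sets

Let $\lambda=4/\eta$. We claim that for $d\ge d_0$, every closed convex $K\ni0$ satisfies

$$\mathbb P(U\notin K)\le\frac14\,\mathbb P(Y\notin K)+\frac\lambda4\,\mathbb P(Y\notin\lambda K).\tag{7}$$

If $\mathbb P(Y\notin\lambda K)>\eta$, the right-hand side exceeds one. Otherwise Lemma A.2 applies to $\lambda K$. It shows that $\|\cdot\|_K$ is $40\lambda$-Lipschitz, and that $\mathbb E\|\theta\|_K\le1/2$ once $d_0$ is large.

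An $L$-Lipschitz function on the sphere exceeds its mean by $t$ with probability at most $2e^{-cdt^2/L^2}$ (Ledoux, 2001). Since $\lambda$ is universal, we get $\mathbb P(\theta\notin K)\le2e^{-c'd}$ for a universal $c'>0$.

If $B\subset K$, then (7) is trivial. Otherwise let $r<1$ be the largest radius with $rB\subset K$. The event $U\notin K$ requires both $|U|>r$ and $U/|U|\notin K$. These two events are independent, so

$$\mathbb P(U\notin K)\le2e^{-c'd}(1-r^d)\le2de^{-c'd}(1-r).$$

A supporting hyperplane at a nearest boundary point shows that $K\subset\{\langle\cdot,u\rangle\le r\}$ for some unit $u$. Lemma A.1 then gives $\mathbb P(Y\notin K)\ge e^{-3}(1-r)$. Enlarging $d_0$ so that $2de^{-c'd}\le e^{-3}/4$ for $d\ge d_0$ proves (7).

We now prove (5). Since $U$ and $Y$ are centered, we may subtract a tangent at the origin and assume $f\ge0=f(0)$. Apply (7) to $K=\{f\le t\}$ and integrate over $t>0$:

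$$\mathbb Ef(U)\le\frac14\mathbb Ef(Y)+\frac\lambda4\mathbb Ef(Y/\lambda)\le\frac12\mathbb Ef(Y).$$

The last step uses $\lambda f(y/\lambda)\le f(y)$, which follows from convexity. Finally, $f(0)\le\mathbb Ef(Y)$ by Jensen's inequality, so (5) implies $U\preceq_{\rm cx}Y$. ∎

## B Remaining proofs from Section 3

All our lower bounds for constrained targets use the following observation.

**Lemma B.1.** *Let $\pi$ be log-concave and supported in a half-space. Let $X$ be radial with $\mathrm{KL}(m+AX\|\pi)<\infty$. Then $X$ is bounded. If $X$ and $A$ are rescaled so that $\operatorname{ess\,sup}|X|=1$, then $m+AB\subset\operatorname{supp}\pi$ and*

$$h(m+AX)\le\log|m+AB|\le\log\omega_d+\sum_i\log|a_i|,$$

*where $a_1,\dots,a_d$ are the rows of $A$.*

*Proof.* A rotation-invariant set contained in a half-space is bounded. After rescaling, the support of $X$ lies in $B$ and contains $S^{d-1}$. The inclusion follows because $\operatorname{supp}\pi$ is convex. The two bounds are (2) and Hadamard's inequality. ∎

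### B.1 Proof of Theorem 3.1

Let $Y\sim\pi$ be centered. Put $\gamma=1$ in case (i) and $\gamma=\log2$ in case (ii).

**Step 1: Choose the whitening.** We follow Ball's argument, with the support function replaced by
$$\nu(u)=\exp\bigl(h(\langle Y,u\rangle)-\gamma\bigr),\qquad u\ne0.$$
Up to a constant factor, this function was studied by Ball, Nayar and Tkocz (2016). It is positive, even and homogeneous of degree one. It is also continuous. Indeed, log-concave densities that converge weakly to a density converge almost everywhere, under a common exponentially decaying bound (Cule and Samworth, 2010).

The set $S=\{\nu=1\}$ is therefore compact and spans $\mathbb R^d$. Replacing $Y$ by $TY$ replaces $S$ by $T^{-\top}S$. We may thus assume that $B$ is the smallest origin-centered ellipsoid containing $S$. The inclusion $S\subset B$ gives the first inequality below, and Theorem 2.1 with (4) gives the second:

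$$h(\langle Y,u\rangle)\ge\gamma\quad\text{for all unit }u,\qquad h(Y)\le\gamma d.\tag{8}$$

**Step 2: Bound the error.** Apply Theorem 3.4 with $f=V$. Since $\mathbb EV(Y)=h(Y)$,

$$\mathrm{KL}(U\|\pi)+\log\omega_d=\mathbb EV(U)\le h(Y)-\tfrac12\bigl(\mathbb EV(Y)-V(0)\bigr)\le\gamma d.\tag{9}$$

This proves both upper bounds.

**Step 3: Evaluate the extremal targets.** We use Lemma B.1. For the density $e^{-\sum_i x_i}$ on $[0,\infty)^d$, the inclusion gives $|a_i|\le m_i$. Hence

$$\mathrm{KL}(m+AX\|\pi)\ge\sum_i(m_i-\log m_i)-\log\omega_d\ge d-\log\omega_d.$$

For the uniform law on $[-1,1]^d$, it gives $|a_i|\le1$, so the divergence is at least $d\log2-\log\omega_d$. In both cases an inscribed unit ball attains the bound, centered at $(1,\dots,1)$ and at the origin respectively. This step holds for every $d$.

**Step 4: Equality forces an affine potential.** Suppose $\mathsf{err}(\pi)=\gamma d-\log\omega_d$, with $Y$ positioned as in Step 1. Then (9) gives $h(Y)=\gamma d$ and $\mathbb EV(Y)=V(0)$. Thus $V$ agrees $\pi$-almost everywhere with a tangent at the origin. Writing $K=\operatorname{supp}\pi$, we have

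$$\pi(y)=e^{-\gamma d+\langle w,y\rangle}\mathbf 1_K(y)$$

for some $w\in\mathbb R^d$.

By (9), $B\subset K$. The uniform law on any origin-centered ellipsoid $E\subset K$ has divergence $\gamma d-\log|E|$. Hence $B$ has the largest volume among these ellipsoids.

The polar $K^\circ$ is compact. It spans $\mathbb R^d$ because integrability of $\pi$ prevents $K$ from containing a line. By polarity, $B$ is the smallest origin-centered ellipsoid containing $K^\circ$. Theorem 2.1 now gives unit vectors $u_i$ and weights $c_i>0$ with

$$\sum_{i=1}^Nc_iu_iu_i^\top=I,\qquad\langle y,u_i\rangle\le1\quad\text{on }K.$$

After merging terms, no two of the $u_i$ are parallel.

In case (i), $1-\langle Y,u_i\rangle$ is nonnegative, has mean one, and has entropy at least one by (8). The equality case of (2) makes it a unit exponential. In case (ii), $\langle Y,u_i\rangle$ lies in $[-1,1]$ and has entropy at least $\log2$, so it is uniform.

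**Step 5: Count the contact directions.** For small $\varepsilon>0$, define $F_i=\{\langle Y,u_i\rangle>1-\varepsilon\}$ in case (i) and $F_i=\{|\langle Y,u_i\rangle|>1-\varepsilon\}$ in case (ii). Each $F_i$ has probability $\varepsilon+o(\varepsilon)$ and implies $Y\notin(1-\varepsilon)K$.

For $i\ne j$, the pair $(\langle Y,u_i\rangle,\langle Y,u_j\rangle)$ has a bounded density. On $F_i\cap F_j$ it lies in a set of area at most $4\varepsilon^2$. The Bonferroni inequality therefore gives

$$\mathbb P\bigl(Y\notin(1-\varepsilon)K\bigr)\ge N\varepsilon-o(\varepsilon).$$

On the other hand, a change of variables and Jensen's inequality give

$$\mathbb P\bigl(Y\in(1-\varepsilon)K\bigr)=(1-\varepsilon)^d\,\mathbb Ee^{-\varepsilon\langle w,Y\rangle}\ge1-d\varepsilon.$$

Hence $N\le d$. The decomposition of the identity then forces $N=d$ and the $u_i$ to be orthonormal. Finally, $h(Y)=\gamma d=\sum_ih(\langle Y,u_i\rangle)$, so these coordinates are independent. This identifies $\pi$ in both cases. ∎

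### B.2 Proof of Proposition 3.3

(a) Let $\pi$ be a centered extremal target, and set
$$\pi_n\propto\bigl(\pi*\mathcal N(0,I/n)\bigr)\,e^{-|x|^2/(2n)}.$$
The Hessian of its potential lies between $I/n$ and $(n+1/n)I$. Also $\pi_n\to\pi$ weakly, and $\pi_n$ is symmetric if $\pi$ is. It suffices to show that $\liminf_n\mathsf{err}(\pi_n)\ge\mathsf{err}(\pi)$.

Choose $m_n+A_nX_n$ within $1/n$ of optimal for $\pi_n$, normalized by $\|A_n\|_{\rm op}=1$. These laws are tight, since the $\pi_n$ are tight and the divergences are bounded. Their centers of symmetry $m_n$ are therefore bounded. Projecting on a top singular direction of $A_n$ shows that the radial vectors $X_n$ are tight.

Pass to a subsequence that realizes the lower limit and along which $m_n$, $A_n$ and the laws of $X_n$ converge. Joint lower semicontinuity gives $\mathrm{KL}(m+AX\|\pi)\le\liminf_n\mathsf{err}(\pi_n)$ for the limits. The vector $X$ is radial, and finiteness of the divergence forces $A$ to be invertible.

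(b) Normalize as in Lemma B.1, so that $|a_1|\le1$, and put $b=2|a_2|/\omega_2$. By symmetry and Hadamard's inequality,

$$\mathbb E|m_2+\langle a_2,X\rangle|\ge b\,\mathbb E|X|,\qquad h(m+AX)\le h(X)+\log(\omega_2b/2).$$

Apply (2) with $W=b|x|$ on $B$ and $W=\infty$ elsewhere. This yields

$$\mathrm{KL}(m+AX\|\pi)\ge\log\frac4{\omega_2^2\,q(b)},\qquad q(b)=\frac{1-(1+b)e^{-b}}b.$$

The function $q$ tends to zero at $0$ and at $\infty$. At its maximum, $q(b)=be^{-b}$ and $e^b=1+b+b^2$. The function $(e^b-1-b)/b^2$ is increasing, and $e^{7/4}<5.76<1+\frac74+\frac{49}{16}$. So the maximizer exceeds $7/4$, and

$$\max q<\tfrac74e^{-7/4}<0.31<1/\omega_2.\qquad∎$$

### B.3 Proof of Corollary 3.5

We use the log-concave projection of Dümbgen, Samworth and Schuhmacher (2011, Theorem 2.2 and Remark 2.3). If $Y$ has finite mean and is not supported on a hyperplane, then a unique log-concave density $\pi=e^{-V}$ minimizes $\mathbb EV(Y)$. The minimum is finite, and $\pi\preceq_{\rm cx}Y$. By uniqueness, $\pi$ is symmetric if $Y$ is.

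The function $t\mapsto t\,\mathbb EV(Y)+\log\int e^{-tV}$ is minimized at $t=1$. Differentiating gives $h(\pi)=\mathbb EV(Y)$, which is at least $h(Y)$ by (2).

Now apply Step 1 of Appendix B.1 and Theorem 3.4 to $\pi$, and undo the affine map. We obtain an ellipsoid $E$ with $\mathsf{Unif}(E)\preceq_{\rm cx}\pi$ and $|E|\ge\omega_de^{h(\pi)-\gamma d}$, as required. A larger constant would contradict Step 3, since domination by a log-concave $\pi$ implies $\mathsf{err}(\pi)\le h(\pi)-\log|E|$. ∎

## C Omitted proofs from Section 4

### C.1 Proof of Theorem 4.1

We may assume that $m=0$, $A=I$ and $\mathsf{err}(\pi;0,I)<\infty$. Let $\overline V(r)=\mathbb EV(r\theta)$. By (2), the optimal radial law is $\mu\propto e^{-\overline V(|x|)}$, as in Ghafourpour et al. (2026, Proposition 3.3). The function $\overline V$ is even and convex, hence nondecreasing on $[0,\infty)$. Thus $\mu$ is a mixture of the laws of $aU$, $a>0$.

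The function $\psi(a)=\mathbb EV(aU)$ is convex, lower semicontinuous, bounded below and finite near zero. It grows at least linearly. So $\psi(a)-d\log a$ has a minimizer, which we rescale to $a=1$. Optimality gives $\psi(a)\ge\psi(1)+d(a-1)$ for all $a>0$.

Define $W(x)=\psi(1)-d+(d+1)|x|$. Since $\mathbb E|U|=d/(d+1)$, the last inequality says that $\mathbb EV(aU)\ge\mathbb EW(aU)$ for all $a>0$. Mixing over $a$ and applying (2),

$$\mathrm{KL}(\mu\|\pi)\ge\int W\,\mathrm d\mu-h(\mu)\ge-\log\int e^{-W}=\psi(1)-d-\log\frac{d!\,\omega_d}{(d+1)^d}.$$

The right-hand side equals $\mathrm{KL}(U\|\pi)-\Delta_d$.

For sharpness, take $\pi=e^{-|x|}/(d!\,\omega_d)$, so that $\mathsf{err}(\pi)=0$. Any ellipsoid is $m+AB$ with $A\succ0$. With $a=(\det A)^{1/d}$,

$$\mathbb E|m+AU|\ge\mathbb E|AU|\ge\frac d{d+1}\,\mathbb E\langle\theta,A\theta\rangle\ge\frac{da}{d+1}.$$

Hence $\mathrm{KL}(m+AU\|\pi)\ge\frac{da}{d+1}-d\log a+\log d!\ge\Delta_d$. ∎

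### C.2 Proof of Proposition 4.2

Let $D$ be the larger of the two infima, and assume $D<\infty$. By Lemma B.1 we may take $\operatorname{ess\,sup}|X|=1$. Put $T=-d\log|X|\ge0$.

An ellipsoid inside $B$ has $|\det A|\le1$. The uniform target therefore gives
$$D\ge\mathrm{KL}(X\|U)=\log\omega_d-h(X)=\mathbb ET-h(T).$$
The last equality holds because $-d\log|U|$ is a unit exponential. By (2), $h(T)\le\mathbb ET/2+\log2$, so $\mathbb ET\le2D+2$. Applying (2) again gives $h(T)\le1+\log(2D+2)$.

For the Gaussian target, optimizing over $(m,A)$ gives

$$D\ge h(G)+\frac d2\log\frac{\mathbb E|X|^2}d-h(X)\ge h(G)-\frac d2\log d-\log\omega_d-h(T).$$

Here we used Jensen's inequality in the form $\frac d2\log\mathbb E|X|^2\ge-\mathbb ET$. Stirling's formula gives

$$h(G)-\log\omega_d=\frac d2\log d+\frac12\log d+O(1).\tag{10}$$

Thus $D+\log(2D+2)\ge\frac12\log d-C$, which implies the claim. ∎

### C.3 Proof of Theorem 4.3

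**Program (6).** Its output satisfies $\mathsf{err}(\pi)\le\mathsf{err}(\pi;m,A)\le\mathsf{unif}(\pi)$, and the first inequality holds for every rule. Theorem 3.1 gives the last row and its optimality. The expansion follows from (10), since $h(G)=(1.418\ldots)\,d$.

**Mean and covariance.** We may assume that $Y\sim\pi$ is isotropic. Theorem 3.4(c) gives
$$\mathrm{KL}(U\|\pi)\le h(Y)-\log\omega_d\le h(G)-\log\omega_d,$$
and (10) gives the upper bound.

For the lower bound, let $Y_1+1$ be a unit exponential. Let $(Y_2,\dots,Y_d)$ be independent of $Y_1$ and uniform on the ball of radius $\sqrt{d+1}$ in $\mathbb R^{d-1}$. Then $Y$ is isotropic, and $V$ is affine on its support. A radial law with finite divergence is supported in $\{y_1\ge-1\}$, hence in $B$. Its divergence is therefore at least

$$V(0)-\log\omega_d=1+\frac{d-1}2\log(d+1)+\log\frac{\omega_{d-1}}{\omega_d}=\frac d2\log d+O(1).$$

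**Laplace approximation and Gaussian VI.** Fix $d\ge2$, and consider
$$\pi_n(x)=Z_n^{-1}\exp\bigl(-|x|^2/2-\varphi_n(x_1)\bigr).$$
Here $\varphi_n\ge0$ is smooth, even and convex, has bounded second derivative, and is at most $1$ on $[-1,1]$. Each $\pi_n$ is well-conditioned with its mode at the origin, and $\inf_nZ_n>0$.

Suppose the whitening is $m=0$, $A_n=\operatorname{diag}(\sigma_n,1,\dots,1)$. For every radial $X$ with finite divergence, (2) gives

$$\mathrm{KL}(A_nX\|\pi_n)\ge\frac{d-1}{2d}\,\mathbb E|X|^2-h(X)-\log\sigma_n+\log Z_n\ge\log\frac1{\sigma_n}-C_d,$$

where $C_d$ does not depend on $n$ or $X$. It remains to produce this whitening with $\sigma_n\to0$.

For the Laplace approximation, take $\varphi_n(t)=\sqrt{t^2+n^{-2}}-1/n$. Then $\varphi_n''(0)=n$, so $\sigma_n=(1+n)^{-1/2}$.

For Gaussian VI, take $\varphi_n=n\varphi$, where $\varphi$ has the properties above and vanishes exactly on $[-1,1]$. The potential is a sum of even, strictly convex functions of single coordinates. The optimal Gaussian is therefore centered, and Hadamard's inequality makes its covariance diagonal. Its last $d-1$ variances equal one, and its first standard deviation satisfies

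$$\sigma_n^2+n\,\mathbb E\bigl[\sigma_nG_1\,\varphi'(\sigma_nG_1)\bigr]=1.$$

Since $t\varphi'(t)\ge\varphi(t)$, we get $\mathbb E\varphi(\sigma_nG_1)\le1/n$. The function $\sigma\mapsto\mathbb E\varphi(\sigma G_1)$ is positive and nondecreasing on $(0,\infty)$, so $\sigma_n\to0$. ∎
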